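\documentclass{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{Proposition}{Proposition}
\newtheorem{Remark}{Remark}
\newcommand{\E}{\mathrm{e}}

\begin{document}

\title{A short proof of the robust synchronization bound for electric power generators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the scheme of Ajala, Dom\'{i}nguez-Garc\'{i}a, and Liberzon for bringing an unloaded generator (the follower) to the frequency of a loaded bus (the leader) using corrupted phase measurements. Their main result bounds the steady-state frequency error in a second-order model, assuming bounds on the deviation and the rate of change of the angle between the bus and its generator. Their proof uses a Lyapunov function and the theory of input-to-state stability. We obtain the same bound, under the same hypotheses, by integrating one scalar linear equation. The calculation also gives a transient estimate and a refined bound. As a complement, we prove the assumed angle bounds for all time when the load stays close to an operating point at which the slope of the power-angle curve and the damping are positive.
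\end{abstract}

\section{Introduction}

Making one dynamical system follow another by transmitting part of its state is a classical problem. It appears in physics as the synchronization of chaotic systems~\cite{pecora} and in control theory as a form of observer design~\cite{nijmeijer}. In power systems, one may study machines that are already coupled through a network (see~\cite{dorfler} for a survey), or a machine that must match the frequency and phase of a bus before its breaker is closed~\cite{thompson}. We are concerned with the latter situation.

The measurements on which such a machine relies can be wrong. For example, GPS spoofing shifts the angle reported by a phasor measurement unit~\cite{jiang}, and the design of monitors against timing attacks has been studied recently in~\cite{provan}. A general framework for such errors is input-to-state stability (ISS)~\cite{sontag}. Observers that are robust in this sense were developed in~\cite{shim} and applied to synchronization in~\cite{andrievsky}.

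Building on these ideas, Ajala, Dom\'{i}nguez-Garc\'{i}a, and Liberzon~\cite{cdc,source} designed a synchronization scheme for two generators and bounded its steady-state frequency error \cite[Proposition~2]{source}. Their proof introduces a quadratic Lyapunov function, estimates its derivative, and identifies a disturbance-dependent region where that derivative is negative. It then invokes ISS theory to turn this sign condition into an asymptotic bound. We know of no later simplification.

In this paper, we prove that result by solving the error equation. The difference between the two rotor speeds obeys a first-order linear equation whose forcing is bounded directly by the hypotheses. Integrating it gives an exact formula for the synchronization error, and the bound follows by taking absolute values. No Lyapunov function, differential inequality, or stability theorem is needed. The nonlinear power-angle relation enters only in the last step, where it serves to express the answer in the constants of~\cite{source}.

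The model, the control laws, the comparison of the follower with the first generator, and the resulting error equation all come from~\cite{source}. Our tool is the classical variation-of-constants formula. It underlies the familiar relation between the gain of a linear system and the $L^1$ norm of its impulse response (see, e.g.,~\cite{karafyllis}), and a gain estimate of this kind is used for the leader's frequency regulation in \cite[Proposition~1]{source}. Our contribution is to observe that this formula can replace the Lyapunov and ISS steps of the synchronization analysis, and that leaving the load unexpanded both shortens the calculation and refines the bound.

Section~\ref{s-system} states the model and its assumptions. Section~\ref{s-sync} recalls the control laws and gives the proof, which is complete in Section~\ref{ss-analysis} and uses nothing that follows it. Section~\ref{ss-angle} gives conditions under which the assumed angle bounds hold. Section~\ref{s-num} evaluates the bounds for the example of~\cite{source}, Section~\ref{s-damping} treats phase-dependent damping, and Section~\ref{s-conclusion} concludes.

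\section{System description}\label{s-system}

We use the model of~\cite{source}, with initial time $0$. The indices $1$, $2$, and $3$ refer to the first generator, the second generator (the \emph{follower}), and the bus (the \emph{leader}). Each has a phase $\theta_i$ and an angular speed $\omega_i=\dot\theta_i$. As in the closed-loop equations of~\cite{source}, phases are real numbers, not reduced modulo $2\pi$. The generators obey
\begin{align}
\dot\omega_1&=u_1-\ell(t)-D_1^{(0)}\omega_1,\label{e-gen1}\\
\dot\omega_2&=u_2-D_2^{(0)}\omega_2,\label{e-gen2}
\end{align}
where $u_1,u_2$ are control inputs, $\ell$ is the load, and $D_1^{(0)},D_2^{(0)}$ are positive constants. We abbreviate
\[
a:=D_1^{(0)}.
\]
The angle $\theta_{13}:=\theta_1-\theta_3$ is tied to the load by the power balance
\begin{equation}\label{e-balance}
\ell=B_1(\theta_{13})+D_1(\theta_{13})\,\dot\theta_{13},
\end{equation}
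where, for constants $K_1>0$ and $X_1,C_1,C_2\ge0$,
\begin{equation}\label{e-BD}
\begin{split}
B_1(x)&=K_1\sin x+X_1\sin 2x,\\
D_1(x)&=C_1\cos^2x+C_2\sin^2x.
\end{split}
\end{equation}

The leader starts at an operating point, so that $\theta_{13}(0)=\bar\theta_{13}$ and $\ell(0)=\bar\ell=B_1(\bar\theta_{13})$. The standing assumptions of~\cite{source} are that, for $t\ge0$,
\begin{align}
|\ell(t)-\bar\ell|&\le\Delta_\ell, & |\dot\ell(t)|&\le\Delta_{\dot\ell},\label{e-load}\\
|\theta_{13}(t)-\bar\theta_{13}|&\le\Delta_\theta, & |\dot\theta_{13}(t)|&\le\Delta_{\dot\theta}.\label{e-angle}
\end{align}

\subsubsection*{Signal measurements}
The follower knows $\bar\ell$ and $\bar\theta_{13}$. The only signal it receives from the leader is $\theta_3+d$, where the disturbance $d$ is unknown. We take $d$ to be measurable and locally bounded, understand solutions in the usual absolutely continuous sense, and write
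\[
\bar d:=\limsup_{t\to\infty}|d(t)|.
\]

\section{Controlled synchronization}\label{s-sync}

In this section we recall the controllers and then bound the frequency error that they produce.

\subsection{Control design}

Fix a gain $k>0$ and a nominal frequency $\omega_0$. The control laws of~\cite{source} are
\begin{align*}
u_1&=-k(\theta_1-\omega_0t),\\
u_2&=-k(\theta_3+d+\bar\theta_{13}-\omega_0t)-\bar\ell+\big(D_2^{(0)}-a\big)\omega_2.
\end{align*}
Substituting them into \eqref{e-gen1} and \eqref{e-gen2} gives the closed-loop equations
\begin{align}
\dot\omega_1+a\omega_1&=-k(\theta_1-\omega_0t)-\ell,\label{e-cl1}\\
\dot\omega_2+a\omega_2&=-k(\theta_3+d+\bar\theta_{13}-\omega_0t)-\bar\ell.\label{e-cl2}
\end{align}

\subsection{Synchronization analysis}\label{ss-analysis}

The quantity to be bounded is the synchronization error
\[
e:=\omega_2-\omega_3.
\]

\begin{Proposition}\label{p-main}
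Consider a solution of \eqref{e-balance}, \eqref{e-cl1}, \eqref{e-cl2} along which \eqref{e-load} and \eqref{e-angle} hold for all $t\ge0$. Then
\begin{equation}\label{e-refined}
\limsup_{t\to\infty}|e(t)|\le\frac{k\bar d+k\Delta_\theta+\Delta_\ell}{a}+\Delta_{\dot\theta},
\end{equation}
and
\begin{equation}\label{e-original}
\begin{split}
\limsup_{t\to\infty}|e(t)|\le\frac1a\Big(&k\bar d+(C_1+C_2+a)\Delta_{\dot\theta}\\
&+(k+K_1+2X_1)\Delta_\theta\Big).
\end{split}
\end{equation}
\end{Proposition}

Inequality \eqref{e-original} is exactly \cite[Proposition~2]{source}. The idea of the proof is that \eqref{e-cl1} and \eqref{e-cl2} describe the same stable linear filter driven by two different inputs, so the outputs differ by a filtered version of the input mismatch.

\begin{IEEEproof}
Put $w:=\omega_2-\omega_1$, so that $e=w+\dot\theta_{13}$. Subtracting \eqref{e-cl1} from \eqref{e-cl2} gives
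\[
\dot w+aw=f:=(\ell-\bar\ell)+k(\theta_{13}-\bar\theta_{13})-kd.
\]
Multiply by $\E^{at}$ and integrate. For $t\ge s\ge0$, this yields
\begin{equation}\label{e-exact}
e(t)=\E^{-a(t-s)}w(s)+\int_s^t\E^{-a(t-\tau)}f(\tau)\,\mathrm d\tau+\dot\theta_{13}(t).
\end{equation}
The exponential kernel has integral at most $1/a$, so by \eqref{e-load} and \eqref{e-angle},
\begin{equation}\label{e-transient}
\begin{split}
|e(t)|\le{}&\E^{-a(t-s)}|w(s)|\\
&+\frac{k\sup_{\tau\ge s}|d(\tau)|+k\Delta_\theta+\Delta_\ell}{a}+\Delta_{\dot\theta}.
\end{split}
\end{equation}
Letting $t\to\infty$ and then $s\to\infty$ proves \eqref{e-refined}.

Here $\Delta_\ell$ may be any upper bound on $|\ell-\bar\ell|$. Since $|B_1'|\le K_1+2X_1$ and $|D_1|\le C_1+C_2$, equation \eqref{e-balance} allows the choice $\Delta_\ell=(K_1+2X_1)\Delta_\theta+(C_1+C_2)\Delta_{\dot\theta}$, which gives \eqref{e-original}.
\end{IEEEproof}

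\begin{Remark}
The last step shows that \eqref{e-refined}, with $\Delta_\ell=\sup_t|\ell(t)-\bar\ell|$, is never worse than \eqref{e-original}. The coefficient $k/a$ of $\bar d$ cannot be lowered in either bound. Indeed, if $\ell\equiv\bar\ell$, $\theta_{13}\equiv\bar\theta_{13}$, and $d$ is constant, then \eqref{e-exact} gives $e(t)\to-kd/a$.
\end{Remark}

\subsubsection*{Synchronization time}
A transient estimate is obtained in~\cite{source} by a further Lyapunov calculation, which enlarges the target interval for $w$ by a factor $1+\varepsilon$ and gives the decay rate $a\varepsilon/(1+\varepsilon)$. Inequality \eqref{e-transient} already has the full rate $a$, with no enlargement. Suppose that $|d(t)|\le\delta$ for all $t$, and let $R$ be the right-hand side of \eqref{e-refined} with $\delta$ in place of $\bar d$. Taking $s=0$, we see that a tolerance $\eta>R$ is met at every time
\begin{equation}\label{e-time}
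t\ge\frac1a\ln\max\Big\{1,\frac{|\omega_2(0)-\omega_1(0)|}{\eta-R}\Big\}.
\end{equation}

\subsection{Load-induced phase variations}\label{ss-angle}

In~\cite{source}, the bounds \eqref{e-angle} are motivated by a small-signal analysis on a finite horizon and are then assumed. An integrating factor can also be used to justify them for all time. Suppose that $\dot y+\alpha(t)y=g(t)$, where $\alpha$ and $g$ are locally integrable and $\alpha\ge\alpha_0>0$. Then
\[
y(t)=\E^{-\int_s^t\alpha}\,y(s)+\int_s^t\E^{-\int_\tau^t\alpha}\,g(\tau)\,\mathrm d\tau,
\]
and hence, for $t\ge s$,
\begin{equation}\label{e-varying}
|y(t)|\le\E^{-\alpha_0(t-s)}|y(s)|+\frac1{\alpha_0}\sup_{\tau\ge s}|g(\tau)|.
\end{equation}

\begin{Proposition}\label{p-angle}
Suppose that $B_1'\ge b>0$ and $0<m\le D_1\le M$ on an interval $[\bar\theta_{13}-r,\bar\theta_{13}+r]$. Let $\ell(0)=\bar\ell$, and let \eqref{e-load} hold with $\Delta_\ell<br$. Then the solution of \eqref{e-balance} starting at $\bar\theta_{13}$ exists for all $t\ge0$ and satisfies \eqref{e-angle} with
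\begin{equation}\label{e-constants}
\Delta_\theta=\frac{\Delta_\ell}{b},\qquad
\Delta_{\dot\theta}=\frac{M\Delta_{\dot\ell}}{mb}.
\end{equation}
\end{Proposition}

Under these additional hypotheses, \eqref{e-refined} and \eqref{e-constants} bound the synchronization error in terms of the disturbance, the load variations, and the system parameters alone.

\begin{IEEEproof}
Put $q:=\ell-B_1(\theta_{13})$. On the given interval, \eqref{e-balance} is the regular differential equation $\dot\theta_{13}=q/D_1(\theta_{13})$. Let $\Delta_\ell/b<\rho<r$. At $\theta_{13}=\bar\theta_{13}+\rho$ we have $q\le\Delta_\ell-b\rho<0$, and at $\theta_{13}=\bar\theta_{13}-\rho$ we likewise have $q>0$. The solution therefore cannot reach either level for a first time. Consequently it exists for all $t\ge0$, and letting $\rho$ decrease to $\Delta_\ell/b$ gives the first bound.

Next, $q(0)=0$ and
\[
\dot q+\frac{B_1'(\theta_{13})}{D_1(\theta_{13})}\,q=\dot\ell.
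\]
Applying \eqref{e-varying} with $s=0$ and $\alpha_0=b/M$ gives $|q|\le M\Delta_{\dot\ell}/b$. The second bound follows from $|\dot\theta_{13}|\le|q|/m$.
\end{IEEEproof}

\section{Numerical results}\label{s-num}

In this section we evaluate the bounds for the example of \cite[Section~IV]{source}; no simulation is involved. In the units used there, the data are $k=0.01$, $a=0.0531$, $\omega_0=120\pi$, $K_1=0.6434$, $X_1=0.0742$, $C_1=0.0656$, $C_2=0.00548$, $\bar\ell=0.5$, and $\Delta_\ell=\Delta_{\dot\ell}=0.01$. The operating angle $\bar\theta_{13}$ lies in $[0.724,0.725]$.

\subsection{Parameter evaluation}

Take $r=0.024$, so that the interval in Proposition~\ref{p-angle} is contained in $[0.70,0.75]$. Both $B_1'$ and $D_1$ decrease there, and
\begin{gather*}
B_1'(0.75)>0.48,\\
D_1(0.75)>0.0376,\qquad D_1(0.70)<0.0407.
\end{gather*}
We may thus use $b=0.48$, $m=0.0376$, and $M=0.0407$. Since $br>0.01=\Delta_\ell$, the bounds \eqref{e-angle} hold for all time with $\Delta_\theta=0.0209$ and $\Delta_{\dot\theta}=0.0226$.

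\subsection{Synchronization performance analysis}

Table~\ref{t-bounds} lists \eqref{e-original} and \eqref{e-refined} for these constants, rounded upward. It also shows the values reported in \cite[Table~I]{source}, which do not rely on Proposition~\ref{p-angle}.

\begin{table}[htbp]
\centering
\caption{Steady-state bounds on $|e|$, in rad/s}
\label{t-bounds}
\begin{tabular}{|c|c|c|c|}
\hline
$\bar d$ (rad) & Reported in \cite{source} & Bound \eqref{e-original} & Bound \eqref{e-refined}\\
\hline\hline
$0.125\pi$ & $0.131\pi$ & $0.141\pi$ & $0.092\pi$\\ \hline
$0.25\pi$ & $0.1546\pi$ & $0.165\pi$ & $0.116\pi$\\ \hline
$0.5\pi$ & $0.2017\pi$ & $0.212\pi$ & $0.163\pi$\\ \hline
\end{tabular}
\end{table}

The frequency tolerance adopted in~\cite{source} is $\eta=0.134\pi$~rad/s, and the largest spoofing error considered there is $0.25\pi$~rad. For that disturbance, the simulation in~\cite{source} meets the tolerance although the reported bound exceeds it. The bound \eqref{e-refined} accounts for this observation. If $\omega_1(0)=\omega_0$ and $\omega_2(0)=0$, then \eqref{e-time} guarantees $|e(t)|\le\eta$ for all $t\ge166$~s, for every load satisfying \eqref{e-load} and every disturbance with $|d|\le0.25\pi$. This guarantee concerns the frequency requirement only; phase matching is a separate condition for closing the breaker.

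\section{Phase-dependent damping}\label{s-damping}

The same calculation replaces the Lyapunov argument in \cite[Section~V-B]{source}. The model considered there is
\begin{align*}
\dot\omega_1&=u_1-\widehat D_1(\theta_1)\omega_1+\xi_1(t),\\
\dot\omega_2&=u_2-\widehat D_2(\theta_2)\omega_2,
\end{align*}
where $\xi_1$ is a known signal and the follower measures $\theta_1+d$. The input $u_1$ is unchanged, and
\[
u_2=\big(\widehat D_2(\theta_2)-\widehat D_1(\theta_1+d)\big)\omega_2-k(\theta_1+d-\omega_0t)+\xi_1.
\]
Assume that $\widehat D_1$ is continuous and $2\pi$-periodic, that $\widehat D_1\ge\underline D>0$, and that $\bar d<\infty$. Assume also that $(\theta_1\bmod2\pi,\,\omega_1)$ remains in a compact set $\Omega$. This last property is the subject of a separate analysis of the leader in \cite[Section~V-A]{source}, and we take it as a hypothesis.

The error $w=\omega_2-\omega_1$ satisfies
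\[
\dot w+\widehat D_1(\theta_1+d)\,w=\big(\widehat D_1(\theta_1)-\widehat D_1(\theta_1+d)\big)\omega_1-kd.
\]
The right-hand side has absolute value at most $\phi(|d|)$, where
\[
\phi(\rho):=k\rho+\max_{(\theta,\omega)\in\Omega,\ |v|\le\rho}\big|\big(\widehat D_1(\theta+v)-\widehat D_1(\theta)\big)\omega\big|.
\]
The function $\phi$ is nondecreasing, and it is continuous because $\widehat D_1$ is uniformly continuous and $\Omega$ is compact. Apply \eqref{e-varying} with $\alpha_0=\underline D$, and let $t\to\infty$ and then $s\to\infty$. The result is
\[
\limsup_{t\to\infty}|w(t)|\le\frac{\phi(\bar d)}{\underline D},
\]
which is the bound obtained in~\cite{source}.

\section{Concluding Remarks}\label{s-conclusion}

We have derived the steady-state synchronization bound of~\cite{source}, with its original hypotheses and constants, from the single identity \eqref{e-exact}. The same identity gives a refined bound and a synchronization time, and shows that the disturbance gain $k/D_1^{(0)}$ is exact. These results concern the frequency error before connection, and we make no claim about phase matching or about the connected system.

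\begin{thebibliography}{12}

\bibitem{pecora}
L.~M. Pecora and T.~L. Carroll, ``Synchronization in chaotic systems,'' \emph{Phys. Rev. Lett.}, vol.~64, pp.~821--824, 1990.

\bibitem{nijmeijer}
H.~Nijmeijer and I.~M.~Y. Mareels, ``An observer looks at synchronization,'' \emph{IEEE Trans. Circuits Syst. I}, vol.~44, pp.~882--890, 1997.

\bibitem{dorfler}
F.~D\"orfler and F.~Bullo, ``Synchronization in complex networks of phase oscillators: A survey,'' \emph{Automatica}, vol.~50, pp.~1539--1564, 2014.

\bibitem{thompson}
M.~J. Thompson, ``Fundamentals and advancements in generator synchronizing systems,'' in \emph{Proc. 65th Annu. Conf. Protective Relay Engineers}, 2012.

\bibitem{jiang}
X.~Jiang, J.~Zhang, B.~J. Harding, J.~J. Makela, and A.~D. Dom\'{i}nguez-Garc\'{i}a, ``Spoofing GPS receiver clock offset of phasor measurement units,'' \emph{IEEE Trans. Power Syst.}, vol.~28, pp.~3253--3262, 2013.

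\bibitem{provan}
G.~Provan and Q.~Zhu, ``An inspection game for monitor design against GNSS timing attacks in synchronous islanding,'' arXiv:2611.09331, 2026.

\bibitem{sontag}
E.~D. Sontag, ``Smooth stabilization implies coprime factorization,'' \emph{IEEE Trans. Autom. Control}, vol.~34, pp.~435--443, 1989.

\bibitem{shim}
H.~Shim and D.~Liberzon, ``Nonlinear observers robust to measurement disturbances in an ISS sense,'' \emph{IEEE Trans. Autom. Control}, vol.~61, pp.~48--61, 2016.

\bibitem{andrievsky}
B.~Andrievsky, A.~L. Fradkov, and D.~Liberzon, ``Robustness of Pecora--Carroll synchronization under communication constraints,'' \emph{Syst. Control Lett.}, vol.~111, pp.~27--33, 2018.

\bibitem{cdc}
O.~Ajala, A.~D. Dom\'{i}nguez-Garc\'{i}a, and D.~Liberzon, ``An approach to robust synchronization of electric power generators,'' in \emph{Proc. 57th IEEE Conf. Decision and Control}, 2018.

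\bibitem{source}
O.~Ajala, A.~D. Dom\'{i}nguez-Garc\'{i}a, and D.~Liberzon, ``Robust synchronization of electric power generators,'' arXiv:1909.04095, 2019.

\bibitem{karafyllis}
I.~Karafyllis, ``On the relation of IOS-gains and asymptotic gains for linear systems,'' arXiv:2001.06636, 2020.

\end{thebibliography}

\end{document}
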